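\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\bar{\mathcal{S}}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}

\title{Short-Message Quantize-Forward with a Fixed Block Length: Delay Exponents for Noisy Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-message quantize-forward (QF) with sliding-window decoding is known to achieve the noisy network coding rates as the block length grows. It is shown that a fixed block length suffices. For any finite-alphabet memoryless network with multicast streams, and any rates that strictly satisfy the noisy network coding bounds, one deterministic QF tree code runs forever with a bit error probability that decays exponentially in the end-to-end delay. The exponent is given by a Gallager-type function for each cut, and it is not divided by a number of blocks or hops. For one source at a gap $\delta$ from the bounds, blocks of length $O(\delta^{-1}\log\delta^{-1})$ give an exponent of order at least $\delta^2$. Near capacity, the exponent is optimal among all codes for two single-sink classes whose bottleneck cuts are noisy and free of feedback: a class of linear finite-field fading networks, and a class of networks limited by their broadcast cut. For the second class, the exponent is at least three times that of two-block pipelined QF and at least twice that of long-message QF.
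\end{abstract}

%=============================================================
\section{Introduction}
A relay network that carries a data stream should deliver each bit reliably and soon. The compress-forward (CF) strategy of Cover and El Gamal~\cite{CEG} extends to general networks as quantize-forward (QF), or noisy network coding~\cite{ADT,Lim}. In that form it repeats one long message over many blocks. Kramer and Hou~\cite{KH} showed for one relay that short messages and a two-block sliding window give the same rate. For networks, short messages achieve the noisy network coding rates with backward decoding~\cite{WX,HK}, and also with the offset encoding and sliding windows of Yassaee and Aref~\cite{YA}. The latter scheme has a decoding delay of up to $K+1$ blocks for $K$ nodes, see~\cite[Sec.~IV-A]{HK}.

All of these schemes become reliable by letting the block length grow. The messages thus lengthen as the target error probability falls, and the delay is a multiple of the block length. Error exponents for block-Markov relaying show the same effect, e.g., Tan's CF exponent~\cite{Tan} is divided by the number of blocks. Other known exponents concern decode-forward~\cite{BL,NR}, an oblivious relay that sees its entire block~\cite{WJ}, vanishing rates~\cite{LS}, and packet networks~\cite{Lun}.

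The purpose of this paper is to obtain reliability from the decoding window alone, with the block length held fixed. The rate region is that of~\cite{HK}; what improves is the message length, the delay, and the error probability. We prove the following for finite alphabets.
\begin{itemize}
\item Whenever the noisy network coding bounds hold strictly, one code with a fixed block length has bit error probability at most $c\,2^{-E\Delta}$ for all bits and all delays $\Delta$, with an explicit single-letter $E>0$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). There are no offsets, decoding orders, or termination blocks. This code has unbounded memory. For a session of $B$ blocks, a sliding window of $O(\Delta+\log B)$ blocks is enough.
\item Near capacity, no code has a better exponent for two classes of single-sink networks whose bottleneck cuts are noisy and free of feedback (Theorems~\ref{thm:linear} and~\ref{thm:bc}). For the second class, the schemes of~\cite{KH} and~\cite{Lim} attain at most one third and one half of this exponent, respectively (Section~\ref{sec:discussion}).
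\end{itemize}

Several tools are borrowed. Random tree codes give delay exponents on point-to-point channels~\cite{Forney,SM}, and relays that encode their entire past appear in~\cite{Lun}. Sorting wrong hypotheses by cuts is the method of~\cite{ADT,Lim}. Our quantizer is the exponential functional representation of Li and El Gamal~\cite{LiEG}, which Liu and Li applied to one-shot relaying~\cite{LiuLi}. The new steps are a path metric under which lossy quantization fits into Gallager's bounding method~\cite{Gallager}, and a recursion over cuts that controls all times and delays at once.

%=============================================================
\section{Taxonomy} \label{sec:taxonomy}
A delay measured in blocks hides the block length, so we measure delay in channel uses. Logarithms are to the base 2.
\begin{itemize}
\item A \emph{network} has nodes $\cK=\{1,\ldots,K\}$, finite alphabets, and a memoryless channel $P(y_\cK|x_\cK)$. Cycles are permitted.
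\item Node $k$ has a \emph{stream} of independent uniform bits, of which $\lfloor iR_k\rfloor$ have arrived by time $i$. The streams are independent. The input $X_{ki}$ depends on these bits and on $Y_k^{i-1}$. We write $\bR=(R_1,\ldots,R_K)$ and $R_\cS=\sum_{k\in\cS}R_k$.
\item A \emph{sink} $d$ wants the streams of a nonempty set $\cD_d\subseteq\cK\setminus\{d\}$. With \emph{delay} $\Delta$, it must estimate a bit that arrives at time $i$ by time $i+\Delta$. Let $P_e(\Delta)$ be the supremum of the error probability over all sinks and wanted bits.
\item The \emph{optimal delay exponent} is $E^*(\bR)=\limsup_{\Delta\to\infty}-\frac1\Delta\log\inf P_e(\Delta)$. The infimum is over all codes, which may be randomized and may depend on $\Delta$.
\end{itemize}

A \emph{coding distribution} has finite alphabets and factors as
\begin{align}
P(t)\Big[\prod_{k\in\cK}P(x_k|t)\,P(\hat y_k|x_k,y_k,t)\Big]P(y_\cK|x_\cK). \label{eq:pmf}
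\end{align}
Each sink chooses a set $\cL_d$ with $\cD_d\subseteq\cL_d\subseteq\cK\setminus\{d\}$ and treats the remaining nodes as noise. We usually drop the subscript $d$. A \emph{cut} is a nonempty set $\cS\subseteq\cL$, and its value is
\begin{align}
I_\cS&=I(X_\cS;\hat Y_{\cL\setminus\cS}Y_d|X_{\cL\setminus\cS}X_dT)-I(\hat Y_\cS;Y_\cS|X_\cL X_d\hat Y_{\cL\setminus\cS}Y_dT)
=f(\cL)-f(\cL\setminus\cS) \label{eq:cut}
\end{align}
where the second form follows by expanding into entropies, with
\begin{align}
f(\cA)=\sum_{k\in\cA}H(\hat Y_k|X_kY_kT)-H(\hat Y_\cA Y_d|X_\cA X_dT). \label{eq:f}
\end{align}
The \emph{noisy network coding bounds}, in the form of~\cite[Thm.~1]{HK}, require for every sink that
\begin{align}
R_\cS<I_\cS\quad\text{for all cuts }\cS\text{ with }\cS\cap\cD\ne\emptyset. \label{eq:nnc}
\end{align}
For one source and one relay, optimizing \eqref{eq:nnc} gives the CF rate.

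%=============================================================
\section{A Fixed Block Length Suffices} \label{sec:QF}
Fix a coding distribution, a block length $n$, and a memory $M\in\{1,2,\ldots,\infty\}$. Block $b$ consists of the times $(b-1)n+1,\ldots,bn$. Bold letters denote strings of length $n$, and a superscript $n$ on a function denotes the product over the $n$ positions. Let $p$ be the smallest positive value of the quantizer probabilities $P(\hat y_k|x_k,y_k,t)$.

In block $b$, node $k$ has a message $w_{kb}$ and produces a quantized string $\hy_{kb}$. Its \emph{state} in this block is
\begin{align}
s_{kb}=\big((w_{kj},\hy_{kj})_{\max(0,b-M)<j<b},\;w_{kb}\big). \label{eq:state}
\end{align}

\medskip\noindent\textit{Code Construction}: The code book of block $b$ is drawn from the following ensemble. Draw $\bt_b$ using $P_T^n$. For each node $k$ and each possible state $s$, draw a codeword $\bx_{kb}(s)$ using $P^n_{X_k|T}(\cdot|\bt_b)$. For each $k$, $s$, and $\hy\in\hat{\mathcal Y}_k^n$, draw an exponential random variable $\tau_{kb}(s,\hy)$ of mean one. All draws are independent given $\bt_b$. Step 5 of the analysis selects one realization per block.

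\medskip\noindent\textit{Sources}: The message $w_{kb}$ consists of the bits that arrive at node $k$ during block $b-1$. It has at most $nR_k+1$ bits and may be empty. Node $k$ sends $\bx_{kb}=\bx_{kb}(s_{kb})$ in block $b$.

\medskip\noindent\textit{Relays}: Every node is also a relay. Having received $\by_{kb}$, node $k$ computes
\begin{align}
\hy_{kb}=\arg\min_{\hy}\frac{\tau_{kb}(s_{kb},\hy)}{P^n(\hy|\bx_{kb},\by_{kb},\bt_b)}. \label{eq:race}
\end{align}
Ties, here and below, are broken by a fixed rule. This quantizer has no rate parameter and never fails.

\medskip\noindent\textit{Sink Terminals}: Each sink picks its own $\rho\in(0,1]$. Let $Q(\hat y_\cL,y_d|x_\cL,x_d,t)$ be the channel obtained from \eqref{eq:pmf} by averaging over the other variables. Write $o=(t,x_d,y_d)$ and
\begin{align}
m(x_\cL,\hat y_\cL,o)=Q(\hat y_\cL,y_d|x_\cL,x_d,t)^{1/(1+\rho)}.
\end{align}
A \emph{path} $\pi$ of length $b$ is a list of candidates $(\tilde w_{kj},\tilde{\by}_{kj})$ for $(w_{kj},\hy_{kj})$, $k\in\cL$, $j\le b$. It determines candidate states $\tilde s_{kj}$ through \eqref{eq:state}. Its metric is
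\begin{align}
\Lambda(\pi)=\prod_{j=1}^{b}\frac{m^n\big((\bx_{kj}(\tilde s_{kj}))_{k\in\cL},\,\tilde{\by}_{\cL j},\,\mathbf o_j\big)}{\prod_{k\in\cL}\big(\tau_{kj}(\tilde s_{kj},\tilde{\by}_{kj})+p^n\big)}. \label{eq:metric}
\end{align}
At the end of block $b$, the sink has frozen its candidates for the blocks $j\le b-M$. It maximizes the product of the remaining factors of \eqref{eq:metric} over the remaining candidates, and it reads its current bit estimates from the resulting path. If $b\ge M$, it then freezes block $b-M+1$ of this path. Nothing is frozen if $M=\infty$.

\medskip\noindent\textit{Analysis}: For a cut $\cS$ and random variables distributed as in \eqref{eq:pmf}, define
\begin{align}
\psi_\cS&=\Big[\prod_{k\in\cS}P(\hat Y_k|X_k,Y_k,T)\Big]\frac{\sum_{x_\cS,\hat y_\cS}P(x_\cS|T)\,m(x_\cS X_{\cL\setminus\cS},\,\hat y_\cS\hat Y_{\cL\setminus\cS},\,O)}{m(X_\cL,\hat Y_\cL,O)} \label{eq:psi}\\
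E_0(\rho,\cS)&=-\log\Ex\big[\psi_\cS^{\,\rho}\big]. \label{eq:E0}
\end{align}
For a point-to-point channel, \eqref{eq:E0} is Gallager's function. Put
\begin{align}
\beta=2+n\ln(1/p),\qquad \gamma_n=\tfrac1n\log(4\beta)
\end{align}
so that $\gamma_n=O(n^{-1}\log n)$. Suppose that $E>0$ and that, for every sink and cut,
\begin{align}
E_0(\rho,\cS)-\rho\,(R_\cS+|\cS|\gamma_n)>E_\cS:=\begin{cases}E,&\cS\cap\cD\ne\emptyset\\0,&\cS\cap\cD=\emptyset.\end{cases} \label{eq:cond}
\end{align}
Let $2E'$ be the smallest difference between the two sides of \eqref{eq:cond}, and let $\theta=2^{-nE'}<1$. In steps 1 to 4 the code books of blocks $1,\ldots,b$ are fixed, and that of block $b+1$ is random. The \emph{past} means all signals through block $b$ and all messages through block $b+1$.

\begin{enumerate}
\item \emph{The true path.} The states $s_{k(b+1)}$ are functions of the past, which is independent of the new code book. Given the past, the $n$ letters $(T,X_\cK,Y_\cK)$ of block $b+1$ are therefore i.i.d.\ as in \eqref{eq:pmf}, and they are independent of the new $\tau$ variables.

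Let $\xi_k$ be the minimum in \eqref{eq:race} for this block. A minimum of independent exponential variables is exponential with the sum of their rates. It is independent of the minimizing index, and each index has probability proportional to its rate. The rates in \eqref{eq:race} sum to one. Hence, given the past, the letters $(T,X_\cK,Y_\cK,\hat Y_\cK)$ are i.i.d.\ exactly as in \eqref{eq:pmf}, and the $\xi_k$ are i.i.d.\ exponential with mean one and independent of these letters.

Let $q_k\ge p^n$ be the denominator in \eqref{eq:race} for the selected string. The selected $\tau$ variable is $\tau_k^*=\xi_kq_k$, so
\begin{align}
\tau_k^*+p^n\le(1+\xi_k)\,q_k. \label{eq:true}
\end{align}
In contrast, an unconditioned exponential variable $\tau$ of mean one satisfies
\begin{align}
\Ex\frac1{\tau+p^n}\le\int_0^1\frac{du}{u+p^n}+e^{-1}\le\beta. \label{eq:false}
\end{align}
The true path $\pi^*$ has a positive metric with probability one. We discard the null set of code books for which this fails.

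\item \emph{Sorting paths by cuts.} Call a path of length $b$ \emph{admissible} if it agrees with $\pi^*$ in the blocks $j\le b-M$. Let $\cS(\pi)$ be the set of nodes for which $\pi$ has a wrong entry. Let $a(\pi)=b-j+1$, where $j$ is the first block in which $\pi$ has a wrong message of a node in $\cD$. Define $a'(\pi)$ in the same way from the first wrong entry of any kind. Each number is zero if there is no such entry. Set
\begin{align}
u(\pi)=2^{n(Ea(\pi)+E'a'(\pi))/\rho}\,\frac{\Lambda(\pi)}{\Lambda(\pi^*)},\qquad
A_\cS(b)=\sum_{\pi:\,\cS(\pi)=\cS}u(\pi),\qquad
\alpha_\cS(b)=\Ex\big[A_\cS(b)^\rho\big].
\end{align}
The sum is over admissible paths of length $b$, and the expectation is over messages and channel noise. We have $A_\emptyset(b)=1$, and $A_\cS(0)=0$ for $\cS\ne\emptyset$.

An admissible path $\pi'$ of length $b+1$ extends an admissible path $\pi$ of length $b$ with $\cS(\pi)\subseteq\cS(\pi')$. For a cut $\cS$, write $A_\cS(b+1)=A^{=}+A^{\subset}$, according to whether this inclusion is an equality or is strict.

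\item \emph{Extensions that keep the cut.} Suppose $\cS(\pi)=\cS(\pi')=\cS$. The nodes in $\cL\setminus\cS$ have their true states and strings in block $b+1$. Each node in $\cS$ has a wrong entry in a block $j\le b$, and $j>b+1-M$ since $\pi'$ is admissible. Its candidate state in block $b+1$ is thus wrong.

Let $\mathcal F$ consist of the past, $\bt_{b+1}$, all entries of the new code book at the true states, and the channel outputs of block $b+1$. Given $\mathcal F$, the entries at wrong states retain their distribution given $\bt_{b+1}$. We sum over at most $2^{nR_\cS+|\cS|}$ new messages and over all new strings of the nodes in $\cS$. By \eqref{eq:true} and \eqref{eq:false}, for every $\pi$ with $\cS(\pi)=\cS$,
\begin{align}
\Ex\Big[\sum_{\pi'}u(\pi')\,\Big|\,\mathcal F\Big]\le u(\pi)F,\qquad
F=2^{n(E_\cS+E')/\rho}\,2^{nR_\cS}(2\beta)^{|\cS|}\prod_{k\in\cS}(1+\xi_k)\prod_{i=1}^n\psi_{\cS,i}.
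\end{align}
Here the sum is over the admissible extensions of $\pi$ that keep the cut, and $\psi_{\cS,i}$ is \eqref{eq:psi} evaluated at the $i$th letter of the block. Different paths may share codewords, but this does not affect a sum of expectations. Jensen's inequality now gives $\Ex[(A^=)^\rho|\mathcal F]\le A_\cS(b)^\rho F^\rho$. By step 1, $F$ is independent of the past and its random factors are independent. Since $\Ex(1+\xi_k)^\rho\le2^\rho$, condition \eqref{eq:cond} gives
\begin{align}
\Ex\big[(A^=)^\rho\big]\le\alpha_\cS(b)\,2^{n[E_\cS+E'+\rho(R_\cS+|\cS|\gamma_n)-E_0(\rho,\cS)]}\le\theta\,\alpha_\cS(b). \label{eq:stay}
\end{align}

\item \emph{Extensions that enlarge the cut.} A crude bound is enough here, because the cut of a path can grow fewer than $K$ times. Let $\mu$ be the smallest positive value of $Q$, so that the positive values of $m$ lie in $[\mu,1]$. A path has at most $N_0=\prod_{k\in\cL}2^{nR_k+1}|\hat{\mathcal Y}_k|^n$ extensions. By \eqref{eq:true},
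\begin{align}
A^\subset\le\Gamma\sum_{\cS'\subsetneq\cS}A_{\cS'}(b),\qquad
\Gamma=N_0\,2^{n(E+E')/\rho}\mu^{-n}p^{-nK}\prod_{k\in\cL}(1+\xi_k)
\end{align}
and $\Gamma$ is independent of the past. Let $c_1\ge1$ bound $\Ex[\Gamma^\rho]$ for all sinks; it does not depend on $b$ or $M$. We use $(x+y)^\rho\le x^\rho+y^\rho$ and \eqref{eq:stay} to bound the average over the new code book as
\begin{align}
\Ex\,\alpha_\cS(b+1)\le\theta\,\alpha_\cS(b)+c_1\sum_{\cS'\subsetneq\cS}\alpha_{\cS'}(b). \label{eq:rec}
\end{align}

\item \emph{Selecting the code books.} Put $\eta=(1-\theta)/(2^{K+1}c_1)$, and let $\Phi(b)$ be the average over the sinks of $\sum_{\cS\ne\emptyset}\eta^{|\cS|}\alpha_\cS(b)$. A set $\cS'$ has at most $2^K$ strict supersets, each of weight at most $\eta^{|\cS'|+1}$. Thus \eqref{eq:rec} implies
\begin{align}
\Ex\,\Phi(b+1)\le\theta\,\Phi(b)+\tfrac{1-\theta}{2}\big(\Phi(b)+1\big).
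\end{align}
If $\Phi(b)\le1$, then some code book for block $b+1$ has $\Phi(b+1)\le1$. Starting from $\Phi(0)=0$, we obtain one infinite sequence of code books such that, for all $b$ and all sinks,
\begin{align}
\sum_{\cS\ne\emptyset}\alpha_\cS(b)\le c_2:=K\eta^{-K}. \label{eq:unif}
\end{align}

\item \emph{Error probability.} Let $\hat\pi_b$ be the best admissible path of length $b$. Since $\Lambda(\hat\pi_b)\ge\Lambda(\pi^*)$, Markov's inequality and \eqref{eq:unif} give, for $L\ge1$,
\begin{align}
\Pr[a(\hat\pi_b)\ge L]\le c_2\,2^{-nEL},\qquad \Pr[a'(\hat\pi_b)\ge L]\le c_2\,2^{-nE'L}. \label{eq:tails}
\end{align}
The sink chooses $\hat\pi_b$ unless it has frozen a wrong block. If the first wrong freeze happens after block $j$, then $a'(\hat\pi_j)=M$. A wrong freeze by block $b$ thus has probability at most $b\,c_22^{-nE'M}$.

Finally, a bit that arrives at a time $i$ in block $j-1$ belongs to message $j$. By time $i+\Delta$, the number of completed blocks is $b\ge j-2+\lfloor\Delta/n\rfloor$. If $\Delta\ge2n$ and $\hat\pi_b$ has this bit wrong, then $a(\hat\pi_b)\ge\lfloor\Delta/n\rfloor-1\ge\Delta/n-2$.
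\end{enumerate}

With $c=c_22^{2nE}$, which makes the case $\Delta<2n$ trivial, we have proved our main result.

\begin{theorem} \label{thm:main}
Consider a finite-alphabet memoryless network. Suppose that a coding distribution, a block length $n$, an exponent $E>0$, and a pair $(\cL,\rho)$ with $0<\rho\le1$ for each sink satisfy \eqref{eq:cond}. Then there are constants $c$ and $E'>0$ with the following properties.
\begin{itemize}
\item There is a deterministic QF code with block length $n$ and $M=\infty$ such that
\begin{align}
P_e(\Delta)\le c\,2^{-E\Delta}\quad\text{for all }\Delta\ge0.
\end{align}
\item For every finite $M$ there is a deterministic QF code with block length $n$, memory $M$, and an $M$-block sliding window such that every bit estimate made with delay $\Delta$ during the first $B$ blocks is wrong with probability at most $c\,(2^{-E\Delta}+B\,2^{-E'nM})$, for all $\Delta$ and $B$.
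\end{itemize}
\end{theorem}

Since $\gamma_n\to0$, one may drop $\gamma_n$ from \eqref{eq:cond} and then choose $n$ large but fixed. It remains to compare \eqref{eq:cond} with \eqref{eq:nnc}.

\begin{lemma} \label{lem:slope}
There is a $\nu\ge1$, depending only on $\mu$, $p$, $K$, and the alphabet sizes, such that $E_0(\rho,\cS)\ge\rho I_\cS-\nu\rho^2$ for all cuts and all $0<\rho\le1$.
\end{lemma}
\begin{IEEEproof}
Let $\phi$ be \eqref{eq:psi} with $\rho=0$. The sum in \eqref{eq:psi} is then $P(\hat Y_{\cL\setminus\cS},Y_d|X_{\cL\setminus\cS},X_d,T)$, so \eqref{eq:cut} gives $-\Ex\log\phi=I_\cS$. We have $p^KP(X_\cS|T)\le\phi\le1/\mu$, where the lower bound keeps only the true term of the sum. As $y\ln^2y\le1$ on $(0,1]$, the moment $\Ex\ln^2\phi$ is bounded in terms of the listed quantities. Next, $Q\le m\le\mu^{-\rho}Q$ gives $\psi_\cS\le\mu^{-\rho}\phi$. Using $e^y\le1+y+y^2/(2\mu)$ for $y\le\ln(1/\mu)$, we obtain
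\begin{align}
\Ex[\psi_\cS^{\,\rho}]\le\mu^{-\rho^2}\Big(1-\rho I_\cS\ln2+\frac{\rho^2}{2\mu}\Ex\ln^2\phi\Big).
\end{align}
Now take logarithms and apply $\ln(1+y)\le y$.
\end{IEEEproof}

Condition \eqref{eq:cond} includes cuts that miss $\cD$, while \eqref{eq:nnc} does not. As in~\cite{YA,WX,HK}, one handles such cuts by treating more nodes as noise. Suppose \eqref{eq:nnc} holds, and let $\cL'$ be an inclusion-minimal maximizer of $f(\cA)-R_\cA$ over $\cA\subseteq\cL$. By \eqref{eq:cut} and \eqref{eq:nnc}, a set that does not contain $\cD$ has a smaller value than $\cL$, so $\cD\subseteq\cL'$. Minimality gives $R_\cS<f(\cL')-f(\cL'\setminus\cS)$ for all nonempty $\cS\subseteq\cL'$. After replacing $\cL$ by $\cL'$ at each sink, there is thus a $\delta\in(0,1]$ with
\begin{align}
R_\cS+\delta\le I_\cS\quad\text{for all sinks and all cuts}. \label{eq:slack}
\end{align}
Take the largest $\nu$ over the sinks and set $\rho=\delta/(4\nu)$. If $K\gamma_n\le\delta/2$, then Lemma~\ref{lem:slope} bounds the left side of \eqref{eq:cond} from below by $\rho\delta/2-\nu\rho^2=\delta^2/(16\nu)$. We conclude as follows.

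\begin{corollary} \label{cor:rates}
If $\bR$ satisfies \eqref{eq:nnc}, then Theorem~\ref{thm:main} applies with every $n$ such that $K\gamma_n\le\delta/2$ and every positive $E<\delta^2/(16\nu)$, where $\delta>0$ is as in \eqref{eq:slack}.
\end{corollary}

For one source and a fixed coding distribution, $\cL'$ can be chosen independently of the rate. Moreover, $f(\cL')\ge f(\cL)$ shows that the smallest value of a cut containing the source does not decrease. One may therefore take $\delta$ to be the gap to the noisy network coding rate, once this gap is small. The block length is then $O(\delta^{-1}\log\delta^{-1})$, whatever the target error probability.

%=============================================================
\section{Optimality Near Capacity for Two Classes} \label{sec:opt}
For a channel $V(z|x)$ with capacity $C(V)$, let
\begin{align}
E_V(\rho,P)=-\log\sum_z\Big(\sum_xP(x)V(z|x)^{1/(1+\rho)}\Big)^{1+\rho},\qquad E_V(\rho)=\max_PE_V(\rho,P).
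\end{align}
The function $E_V(\rho,P)$ is concave in $\rho\ge0$, vanishes at zero, and has slope $I(P,V)$ there~\cite[Ch.~5]{Gallager}. For $r>0$, the sphere-packing exponent has the two forms~\cite[Ch.~10]{CK}
\begin{align}
\Esp(r,V)=\sup_{\rho\ge0}\,[E_V(\rho)-\rho r]=\max_P\min_{U:\,I(P,U)\le r}D(U\|V|P). \label{eq:sp}
\end{align}
We call $V$ \emph{noisy} if $E_V(\rho)<\rho\,C(V)$ for all $\rho>0$.

\begin{lemma} \label{lem:small}
Let $V$ be noisy, $\rho_0>0$, and $E_V(\rho_0)/\rho_0<r<C(V)$. Then $\Esp(\cdot,V)$ is finite and continuous at $r$, and $\Esp(r,V)=E_V(\rho,P)-\rho r>0$ for some $\rho\in(0,\rho_0)$ and some $P$ with $I(P,V)>r$.
\end{lemma}
\begin{IEEEproof}
The ratio $E_V(\rho)/\rho$ is nonincreasing and tends to $C(V)$ as $\rho\to0$. The supremum in \eqref{eq:sp} is thus positive and is attained in $(0,\rho_0)$. A maximizing $P$ has $I(P,V)\ge E_V(\rho,P)/\rho>r$. Finally, a convex function that is finite on an open interval is continuous there.
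\end{IEEEproof}

\subsection*{Cuts Without Feedback}
Write $\bS=\cK\setminus\cS$. We say that $\cS$ is \emph{one-way with channel $V$} if the network factors as
\begin{align}
P(y_\cK|x_\cK)=\sum_{\omega,z}P(\omega)\,P(y_\cS|x_\cS,\omega)\,V(z|x_\cS)\,P(y_{\bS}|z,\omega,x_{\bS}). \label{eq:oneway}
\end{align}
Thus information leaves $\cS$ only through $V$, and none returns. For one link, the next bound is due to Pinsker, Sahai, and Palaiyanur~\cite{Pinsker,Sahai,PS}. We carry their argument over to our model.

\begin{theorem} \label{thm:conv}
Let $\cS$ be one-way with channel $V$, let $d\notin\cS$ be a sink, and put $R=R_{\cS\cap\cD_d}$. Then $E^*(\bR)\le\Esp(r,V)$ for all $0<r<R$.
\end{theorem}
\begin{IEEEproof}
Assume $\Esp(r,V)<\infty$. Let $\Omega$ collect the streams of the nodes outside $\cS\cap\cD_d$, the randomness of the code, and all randomness in \eqref{eq:oneway} except that of $V$. Then $X_{\cS i}$ is a function of $\Omega$ and of the bits of $\cS\cap\cD_d$ that have arrived by time $i$. The sink's estimates at time $i$ are functions of $\Omega$ and the outputs of $V$ up to time $i$.

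Choose $\ell$ with $\ell r+|\mathcal X_\cS|\log(\ell+1)\le\ell R-3$, and divide time into frames of length $\ell$. Let $W_j$ be the bits of $\cS\cap\cD_d$ that arrive in frame $j$. There are at most $J=\ell R+K$ of them. Let $Z_j$ be the outputs of $V$ in frame $j$, and put $h=\lceil\Delta/\ell\rceil$. The sink estimates $W_j$ from $(\Omega,Z^{j+h})$ with error probability at most $JP_e(\Delta)$. Given $(\Omega,W^{j-1})$, the outputs $Z^{j-1}$ are independent of $(W_j,Z_j^{j+h})$. Hence some estimator $g_j(\Omega,W^{j-1},Z_j^{j+h})$ does at least as well.

For each type $P$ of length $\ell$, let $U_P$ attain the minimum in \eqref{eq:sp}. Let $\tilde V$ be the channel on frames that applies $U_P$ letter by letter to an input of type $P$. Conditioning on the type shows that $C(\tilde V)\le\ell r+|\mathcal X_\cS|\log(\ell+1)\le\ell R-3$. If $\tilde V$ replaces $V$, then for large $N$
\begin{align}
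\sum_{j=1}^NH(W_j|\Omega,W^{j-1},Z_j^{j+h})\ge H(W^N|\Omega,Z^{N+h})\ge N\ell R-K-(N+h)(\ell R-3)\ge2N.
\end{align}
By Fano's inequality, some $g_j$ fails with probability at least $1/J$ under $\tilde V$.

This failure event involves the outputs of only $h+1$ frames. Given the inputs, the log-likelihood ratio of $\tilde V$ to $V$ on these frames is, under $\tilde V$, a sum of independent bounded terms with total mean at most $(h+1)\ell\Esp(r,V)$. By Chebyshev's inequality, it exceeds its mean by $c_3\sqrt{h+1}$ with probability at most $1/(2J)$, where $c_3$ depends on neither $\Delta$ nor the code. Changing the measure back to $V$ gives
\begin{align}
JP_e(\Delta)\ge\frac1{2J}\,2^{-(h+1)\ell\Esp(r,V)-c_3\sqrt{h+1}}.
\end{align}
Now let $\Delta\to\infty$.
\end{IEEEproof}

\subsection*{Linear Fading Networks}
Let the inputs be vectors over a field with $q$ elements, and let $G=(G_{kj})$ be a random block matrix that is i.i.d.\ over time. Node $k$ observes $\sum_jG_{kj}X_j$ and its own gains $(G_{kj})_{j\in\cK}$. The only sink is node $K$, which in addition observes all of $G$. It wants the streams of the sources $\cD$, and the other nodes have rate zero. The model includes the wireless erasure networks of~\cite{Dana}. Let $G_{\bS\cS}$ be the gain matrix from $\cS$ to $\bS$, let $V_\cS$ be the channel $x_\cS\mapsto(G_{\bS\cS},G_{\bS\cS}x_\cS)$, and put
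\begin{align}
r_\cS=\operatorname{rank}(G_{\bS\cS})\log q,\qquad C_\cS=\Ex\,r_\cS=C(V_\cS).
\end{align}

Choose uniform inputs, a constant $T$, $\hat Y_k=Y_k$, and $\cL=\cK\setminus\{K\}$. The inputs and $G$ determine all outputs. Hence $\psi_\cS$ is the probability that a uniform $x_\cS$ satisfies $G_{\bS\cS}x_\cS=G_{\bS\cS}X_\cS$, which is $2^{-r_\cS}$. We obtain $I_\cS=C_\cS$ and
\begin{align}
E_0(\rho,\cS)=-\log\Ex\,2^{-\rho r_\cS}=E_{V_\cS}(\rho). \label{eq:linE0}
\end{align}
The last step holds because, among distributions on the image of $G_{\bS\cS}$, the uniform one minimizes the sum of $(1+\rho)$th powers.

\begin{theorem} \label{thm:linear}
In such a network, let $\bR^\circ$ satisfy $R^\circ_\cS\le C_\cS$ for all cuts, and call a cut tight if equality holds. Suppose that
\begin{itemize}
\item all tight cuts contain the same sources;
\item for each tight cut, $G_{\cS\bS}=0$ and $G_{\cS\cS}$ is independent of $G_{\bS\cS}$;
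\item for some tight cut, $r_\cS$ is not constant.
\end{itemize}
Then, for all $\bR$ sufficiently close to $\bR^\circ$ with $R_\cS<C_\cS$ on the tight cuts,
\begin{align}
E^*(\bR)=\min_{\cS\ \mathrm{tight}}\Esp(R_\cS,V_\cS)
\end{align}
and the codes of Theorem~\ref{thm:main} achieve every smaller exponent.
\end{theorem}
\begin{IEEEproof}
The tight cuts share one value $C=C_\cS$ and one value $R=R_\cS$. The functions \eqref{eq:linE0} are analytic in $\rho$, so one tight cut $\cS^*$ minimizes them, among the tight cuts, on an interval $[0,\rho_0]$ with $0<\rho_0\le1$. By Jensen's inequality, \eqref{eq:linE0} is below $\rho C_\cS$ for all $\rho>0$ if $r_\cS$ is not constant, and equals $\rho C_\cS$ otherwise. The third assumption thus implies that $V=V_{\cS^*}$ is noisy.

There is a $\sigma>0$ such that $C_\cS-R_\cS\ge2\sigma$ for all other cuts and all $\bR$ near $\bR^\circ$. Reduce $\rho_0$ so that $\nu\rho_0\le\sigma$. Take $\bR$ so close to $\bR^\circ$ that $C-R\le\sigma$ and Lemma~\ref{lem:small} applies to $r=R$, and let $\rho$ be as in that lemma. We claim that
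\begin{align}
E_0(\rho,\cS)-\rho R_\cS\ge\Esp(R,V)>0\quad\text{for all cuts}. \label{eq:allcuts}
\end{align}
For tight cuts this follows from the choice of $\cS^*$. For the others, Lemma~\ref{lem:slope} bounds the left side from below by $\rho\sigma\ge\rho(C-R)\ge\Esp(R,V)$. Theorem~\ref{thm:main} therefore gives every $E<\Esp(R,V)$. By \eqref{eq:linE0} and \eqref{eq:allcuts}, $\cS^*$ attains the stated minimum. The second assumption makes $\cS^*$ one-way with $\omega=G_{\cS^*\cS^*}$, so Theorem~\ref{thm:conv} and continuity give the converse.
\end{IEEEproof}

\subsection*{Networks Limited by the Broadcast Cut}
The second class needs no algebraic structure, and the links among the relays and the sink may be noisy and may interfere. The result says that the relays and the sink together are as reliable as one receiver that sees the whole output of the broadcast cut.

\begin{theorem} \label{thm:bc}
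Let node 1 be the only source, with rate $R$ and no channel output, and let node $K$ be the only sink. Suppose $\{1\}$ is one-way with a noisy channel $V$ whose output is $Z$. With a constant $T$ and $\cL=\cK\setminus\{K\}$, suppose the other nodes have fixed input distributions and quantizers such that
\begin{itemize}
\item one function of $(X_2,\ldots,X_K,\hat Y_2,\ldots,\hat Y_{K-1},Y_K)$ recovers $Z$ for every value of $X_1$;
\item $I_\cS>C(V)$ for all cuts $\cS\supsetneq\{1\}$ whenever $P_{X_1}$ achieves $C(V)$.
\end{itemize}
Then $E^*(\bR)=\Esp(R,V)$ for all $R<C(V)$ sufficiently close to $C(V)$, and the codes of Theorem~\ref{thm:main} achieve every smaller exponent.
\end{theorem}
\begin{IEEEproof}
Write $P=P_{X_1}$ and $C=C(V)$, and let $\hat Y_1$ be constant. By the first assumption, $Q$ is $V(z|x_1)$ times a factor that does not depend on $x_1$. This factor cancels in $\psi_{\{1\}}$, so $E_0(\rho,\{1\})=E_V(\rho,P)$ and $I_{\{1\}}=I(P,V)$.

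By compactness and continuity, there is a $\sigma>0$ such that $I(P,V)>C-\sigma$ implies $I_\cS\ge C+2\sigma$ for all $\cS\supsetneq\{1\}$. The function \eqref{eq:f} is supermodular, since it equals a sum over $k\in\cA$ minus $H(X_\cA\hat Y_\cA Y_d|X_dT)$. For such $P$, a cut with $1\notin\cS$ thus has
\begin{align}
I_\cS\ge f(\cL\setminus\{1\})-f\big(\cL\setminus(\cS\cup\{1\})\big)=I_{\cS\cup\{1\}}-I_{\{1\}}\ge2\sigma.
\end{align}

The constant $\nu$ of Lemma~\ref{lem:slope} does not depend on $P$, because $Q$ does not. Put $\rho_0=\min(1,\sigma/\nu)$. Take $R>C-\sigma$ in the range of Lemma~\ref{lem:small}, and let $(\rho,P)$ be as in that lemma. Lemma~\ref{lem:slope} gives $E_0(\rho,\cS)\ge\rho(C+\sigma)>E_V(\rho,P)$ if $\cS\supsetneq\{1\}$, and $E_0(\rho,\cS)\ge\rho\sigma>0$ if $1\notin\cS$. Theorem~\ref{thm:main} now gives every $E<\Esp(R,V)$. Theorem~\ref{thm:conv} and continuity give the converse.
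\end{IEEEproof}

For example, consider the relay channel $V(y_2,y_3'|x_1)P(y_3''|x_2)$ with $Y_3=(Y_3',Y_3'')$, where $V$ is noisy and the second link has capacity $C_0$. With $\hat Y_2=Y_2$ and a capacity-achieving $X_2$ we have $I_{\{1,2\}}=I_{\{1\}}+C_0-H(Y_2|Y_3')$. Theorem~\ref{thm:bc} applies if $C_0>H(Y_2|Y_3')$ under the capacity-achieving output distribution of $V$.

%=============================================================
\section{Discussion} \label{sec:discussion}

\subsection*{Advantage of Tree Codes: Reliability at a Given Delay}
Consider one source without a channel output. Call a code \emph{block-wise with lag $\lambda$} if the bits arriving in block $b-1$ alone determine the source's input in block $b$, and the sink decides on them no earlier than the end of block $b+\lambda-1$. The pipelined scheme of~\cite{KH} has $\lambda=2$. The long-message scheme of~\cite{Lim} has $\lambda=1$ when its entire transmission is counted as one block. The scheme of~\cite{YA} needs $\lambda\ge H$ if the sink is $H$ hops from the source.

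Suppose $\{1\}$ is one-way with channel $V$, and $\Esp(\cdot,V)$ is finite near $R$. The first bit of a message waits at least $(\lambda+1)n-\lceil1/R\rceil$ channel uses, so $n\le(\Delta+\lceil1/R\rceil)/(\lambda+1)$. Some message has at least $nR$ bits, and it affects only $n$ uses of $V$. The sphere-packing bound for block codes~\cite[Ch.~10]{CK} shows that its error probability is at least $2^{-n(\Esp(R,V)+o(1))}$. The smallest such probability is also positive for each fixed $n$, since repeating a zero-error code would violate that bound. One of the at most $nR+1$ bits carries a proportional share of the error probability. Therefore, for any choice of $n$ as a function of $\Delta$,
\begin{align}
\limsup_{\Delta\to\infty}-\frac1\Delta\log P_e(\Delta)\le\frac{\Esp(R,V)}{\lambda+1}. \label{eq:blockwise}
\end{align}

In the setting of Theorem~\ref{thm:bc}, the exponent $\Esp(R,V)$ is thus at least three times that of~\cite{KH} and twice that of~\cite{Lim}, however these schemes are tuned. The gain over earlier short-message schemes can be arbitrarily large. For example, on a line of $H$ independent and identical erasure links whose erasures are known to the sink, Theorem~\ref{thm:linear} gives the one-link exponent near capacity, whereas \eqref{eq:blockwise} loses a factor of at least $H+1$.

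\subsection*{Slow Fading and the Quantization Constraint}
For one relay, the cut $\cS=\{2\}$ gives the constraint $I(\hat Y_2;Y_2|X_1X_2Y_3)<I(X_2;Y_3|X_1)$. This is the weaker constraint that~\cite{KH} obtains with backward decoding. If it fails, only the sink's set $\cL$ has to change.

More generally, suppose the channel is one of finitely many laws, and only the sinks know which. The code ensemble and the encoders do not depend on the channel. We may therefore let $\Phi$ in step 5 average over all pairs of a law and a sink for which \eqref{eq:nnc} holds, with the number of pairs replacing the factor $K$ in $c_2$. One code then has a positive delay exponent for all these pairs. In this sense, short messages cause no outage beyond that given by the long-message bounds.

\subsection*{Limitations}
The decoder searches exhaustively, so its complexity is exponential in $nM$. The constant $c$ depends on $n$ and on the network, and it adds $(\log c)/E$ to the delay. We have treated only finite alphabets. We also do not claim that the exponent is optimal outside the two classes of Section~\ref{sec:opt}, or that it exceeds the exponents of~\cite{Tan,WJ} at all rates. In particular, \eqref{eq:cond} uses one $\rho$ for all cuts of a sink, and feedback across a cut can raise the delay exponent above the sphere-packing exponent~\cite{Sahai}.

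%=============================================================
\section{Conclusion}
In finite-alphabet networks, QF achieves each rate tuple that strictly satisfies the noisy network coding bounds with messages and quantization blocks of fixed length. The error probability is set by how long the sink waits, and it decays exponentially in this delay. For two classes of networks with noisy one-way bottlenecks, the exponent is the best possible near capacity. Finding the optimal exponent when the bottleneck cut has feedback or a quantization loss is left open.

\end{document}
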